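\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{The exact strength threshold for tensor factor models of diverging order,\\ attained by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Tucker factor model for $T$ observations of a $p_1\times\dots\times p_K$ tensor when the order $K$ diverges. The factor numbers $r_k$ are known and bounded, so their product $r$ may grow exponentially. The factor tensor is non-degenerate in each mode and weakly dependent across modes. The noise is Gaussian with an unknown space--time covariance whose spectrum lies in $[a,1]$, or merely sub-Gaussian if $a=0$. Suppose that $Tr\to\infty$ and that the $p_k$ are of comparable size, bounded or not. We prove that the average factor variance $\lambda$ has the sharp threshold $\lambda_*=1-a+\beta_*$, where
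\[
Tr\{\beta_*-\log(1+\beta_*)\}=(\log K)\sum_{k}r_k(p_k-r_k).
\]
For fixed $\delta>0$, the minimax risk for the loading spaces below $(1-\delta)\lambda_*$ is asymptotically that of a random guess. Above $(1+\delta)\lambda_*$, least squares attains the minimax rate, and its squared error summed over all $K$ modes stays bounded. When the $p_k$ are bounded, three projection steps from each point of a grid attain this rate in time $Tp^{O(\log\log p)}$, where $p=\prod_kp_k$. They do so in polynomial time if $\lambda\ge p^\alpha\lambda_*$ for some fixed $\alpha>0$.
\end{abstract}

\begin{keyword}
Iterative projection \sep Least squares \sep Phase transition \sep Tensor factor model \sep Weak factors.
\MSC[2020] Primary 62H25 \sep Secondary 62C20
\end{keyword}
\end{frontmatter}

\section{Introduction}

A tensor-valued data set can be large because its modes are long, or because it has many of them. Populations cross-classified by many attributes, factorial experiments and portfolios sorted on several characteristics are large mainly for the second reason. The standard low-dimensional description of such data is the Tucker factor model \cite{CYZ},
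\begin{equation}\label{model}
\mathcal X_t=\mathcal F_t\times_1U_1\times_2\dots\times_KU_K+\mathcal E_t,\qquad 1\le t\le T .
\end{equation}
Here $U_k$ is a $p_k\times r_k$ loading matrix with orthonormal columns, $\mathcal F_t$ is an $r_1\times\dots\times r_K$ tensor of factors, and the idiosyncratic component $\mathcal E_t$ may be correlated across entries and over time. We write $p=\prod_kp_k$ and $r=\prod_kr_k$.

Barigozzi, He, Li and Trapani \cite{BHLT} derive iterative projection from the first-order conditions of least squares in \eqref{model}. They analyse one projection step when $K$ is fixed, all dimensions diverge and the factors are pervasive, and they leave the theory of the fully iterated estimator open. Their bounds have a suggestive feature. Mode-wise principal components carry a squared error $p_k^{-2}$, whereas the corresponding term after an exact projection is $p^{-2}$. Least squares should therefore profit from many modes just as it profits from long ones. Yet their bound for the basic one-step estimator stops improving with $K$ beyond $K=3$.

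This raises three questions. How weak can the factors be when the order is large? Is least squares the right criterion at that limit? Can projections compute an equally good estimator?

\subsection{Contributions of the paper}

Let $N=Tr$ be the number of factor scores and $m=\sum_kr_k(p_k-r_k)$ the number of free parameters in the loading spaces. The \emph{strength} of the factors is their mean square,
\[
\lambda=\sigma^2/N,\qquad \sigma^2=\sum_{t}\|\mathcal F_t\|_F^2 .
\]
The pervasive factors of \cite{BHLT} have $\lambda\asymp p$. We take the $r_k$ to be known and bounded. The noise has an unknown covariance with spectrum in $[a,1]$ and is Gaussian, or sub-Gaussian if $a=0$. The factors are non-degenerate in each mode and weakly dependent across modes, in the sense of Section \ref{sec:ass}. Define $\beta_*>0$, $\lambda_*$ and $\rho$ by
\begin{equation}\label{threshold}
N\{\beta_*-\log(1+\beta_*)\}=m\log K,\qquad \lambda_*=1-a+\beta_*,\qquad
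\rho^2=\frac{m(1+\lambda)}{N\lambda^2}+\frac{(1-a)^2}{\lambda^2}.
\end{equation}

First, we show that $\lambda_*$ is the exact threshold, constant included, when $K\to\infty$, $N\to\infty$ and the $p_k$ are of comparable size. Below it the minimax squared error, summed over the modes, is asymptotically that of a random guess and is of order $K$. Above it least squares has total squared error $O_P(\rho^2)=O_P(1)$, and this rate is minimax. The estimator uses neither $a$, nor $\lambda$, nor the scale of the noise.

In particular no mode needs to be long, and the factors need not be pervasive. If $N\gg m\log K$, then $\lambda_*=1-a+o(1)$. Factors whose variance merely exceeds the spread of the noise spectrum then allow consistent estimation of all but $o(K)$ loading spaces. Under white noise all $K$ spaces are estimated consistently above the threshold.

Second, for bounded $p_k$ we show that three projection steps, started from each point of a grid, attain the minimax rate. The cost is $Tp^{O(\log\log p)}$ throughout the region $\lambda\ge(1+\delta)\lambda_*$. It is polynomial when $\lambda\ge p^\alpha\lambda_*$, however small the fixed $\alpha>0$ is. At fixed order, by contrast, efficient algorithms are believed to lose a fixed power of $p$.

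Third, for bounded $p_k$ and stronger factors, we obtain the same first-order normal approximation for each loading space as if the other $K-1$ were known.

\subsection{Related literature}

Projection estimators for \eqref{model} are studied in \cite{BHLT,HCYZ,ZLLG}, and weak factors with dependent noise in \cite{CL}. Minimax rates under independent Gaussian noise are given in \cite{ZX}, and under privacy constraints, up to logarithms, in \cite{CWC}. The underlying algorithm is the higher-order orthogonal iteration of \cite{DDV}; see \cite{LRYZ} for perturbation bounds and \cite{LWY} for convergence theory. The statistical results in these papers are designed for fixed order and do not identify the constant in the threshold.

The closest earlier result is due to Perry, Wein and Bandeira \cite{PWB}, following \cite{MRZ}. They treat a symmetric rank-one tensor in white Gaussian noise, and their upper and lower bounds on the threshold agree when first the dimension and then the order diverge. In our units their threshold reads $\sigma^2\sim m\log K$, which is the form that \eqref{threshold} takes for $N\ll m\log K$. The factor $\log K$ also occurs in the spectral norm of Gaussian tensors \cite{TS,DM}. Jumps from no recovery to full recovery are established for sparse tensor models in \cite{NZ}.

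Our lower bound uses the truncated second moment method, as in \cite{PWB}. The new features are a Tucker core with possibly exponentially many nuisance parameters, unknown noise dependence, arbitrary joint growth of $K$, $T$ and the common size of the modes, and the optimal rate right down to the threshold.

For balanced rank-one arrays of fixed order, the known polynomial-time methods need $\sigma^2$ of order about $\sqrt{Tp}$, and there is evidence that this cannot be improved \cite{HSS,KWB}. Rank-one fitting with many short modes is studied in \cite{Bakshi}, for quantum states and with an additive error in fidelity. That guarantee is aimed at signals carrying a non-vanishing share of the total variance, whereas in our setting the share can be exponentially small in $K$.

\medskip
STRUCTURE. Section \ref{sec:meth} defines the estimators and Section \ref{sec:theory} states the results. Section \ref{sec:concl} discusses their limits. The theorems are proved in Section \ref{sec:proofs}, using lemmas collected in \ref{app}.

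\medskip
NOTATION. We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The mode-$k$ unfoldings of $\mathcal X_t,\mathcal F_t,\mathcal E_t$ are $X_{k,t},F_{k,t},E_{k,t}$. Stacking all entries and dates turns \eqref{model} into $X=S+E$ in $\RR^{Tp}$, with $\|S\|=\sigma$. Throughout, $K\ge2$, $1\le r_k<p_k$, and $r_k\le\bar r$ for a fixed $\bar r$. We put $m_k=r_k(p_k-r_k)$, so that $m_k\ge p_k/2$ and $m\ge K$. The constants $c,C$ may change from line to line. They depend only on the fixed constants in the hypotheses, and never on $K$, $T$, $\lambda$ or $a$.

\section{Methodology}\label{sec:meth}

\subsection{Least squares and projection estimation}

Let $\cG$ be the set of tuples $Q=(Q_1,\dots,Q_K)$ in which $Q_k$ is an orthogonal projector of rank $r_k$ on $\RR^{p_k}$. We also write $Q$ for $I_T\otimes Q_K\otimes\dots\otimes Q_1$, a projector of rank $N$ on $\RR^{Tp}$. The true tuple is $P$, with $P_k=U_kU_k^\top$. The loss is the square of the metric $d$ defined by
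\[
d^2(Q,Q')=\sum_{k=1}^Kd_k^2(Q,Q'),\qquad d_k^2(Q,Q')=\tfrac12\|Q_k-Q_k'\|_F^2=r_k-\Tr(Q_kQ'_k).
\]
Thus $d^2$ adds up the squared sines of all principal angles in all modes.

After the factors have been concentrated out, a least squares estimator is any
\[
\widehat Q\in\arg\max_{Q\in\cG}\Phi(Q),\qquad \Phi(Q)=\|QX\|^2 .
\]
For each $k$ we have $\Phi(Q)=\Tr\{Q_kM_k(Q)\}$, where
\begin{equation}\label{Mk}
M_k(Q)=\sum_{t=1}^TX_{k,t}\Big(\bigotimes_{j\ne k}Q_j\Big)X_{k,t}^\top .
\end{equation}
Let $\Psi_k(Q)$ be the projector on $r_k$ leading eigenvectors of $M_k(Q)$. The map $\Psi=(\Psi_1,\dots,\Psi_K)$ is the projection step of \cite{BHLT}.

\subsection{Initial projection matrices}

Mode-wise principal components are uninformative at the strengths of interest. Suppose that $p_k$ is fixed, the noise is standard Gaussian and $\sigma^2=o(\sqrt{Tp})$. The terms of $\sum_tX_{k,t}X_{k,t}^\top$ that involve the signal are then $O_P(\sigma^2+\sigma)$. They are negligible against the rotation-invariant fluctuation of the noise term, which has order $\sqrt{Tp}$.

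With short modes we can instead afford many starting points. For $0<\varepsilon\le1$, let $\cG_\varepsilon\subset\cG$ be a product over $k$ of $\varepsilon$-nets in the metrics $d_k$, with $|\cG_\varepsilon|\le(C/\varepsilon)^m$ (Lemma \ref{l:entropy}). For bounded $p_k$, lattices in finitely many coordinate charts provide such nets.

\begin{algorithm}[h]
\caption{Projection estimation from a grid}\label{alg}
\begin{algorithmic}[1]
\REQUIRE data $X$, factor numbers $r_1,\dots,r_K$, mesh $\varepsilon$
\STATE for each $Q\in\cG_\varepsilon$, compute $\Psi(Q)$, $\Psi^2(Q)$ and $\Psi^3(Q)$;
\STATE among the grid points and these iterates, return a tuple $\widetilde Q$ with the largest value of $\Phi$.
\end{algorithmic}
\end{algorithm}

When $\varepsilon$ is constant, even the best grid point may retain only a fraction $(1-\varepsilon^2)^K$ of the signal. We shall see that one projection repairs this loss in all modes at once.

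\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

The factors are treated as fixed. Random factors that are independent of the noise are covered by conditioning. Let $G_k=\sum_tF_{k,t}F_{k,t}^\top$. Given orthogonal $r_k\times r_k$ matrices $O_k$, define a probability distribution on multi-indices $i=(i_1,\dots,i_K)$ by
\begin{equation}\label{mu}
\mu(i)=\sigma^{-2}\sum_{t=1}^T(\mathcal F_t\times_1O_1\times_2\dots\times_KO_K)_i^2 .
\end{equation}

\begin{assumption}\label{a:F}
We have $\sigma>0$ and, for fixed constants $0<\kappa\le1/(2\bar r)$ and $v\ge2$:
(i) $G_k\succeq\kappa\sigma^2I$ for all $k$;
(ii) for all $O_1,\dots,O_K$ and all real functions $g_1,\dots,g_K$,
\[
\Var_\mu\Big\{\sum_kg_k(i_k)\Big\}\le v\sum_k\max_lg_k(l)^2 .
\]
\end{assumption}

Part (i) is the usual non-degeneracy of the mode-wise factor covariances. Part (ii) says that the variance of the factors is spread over the different modes in a weakly dependent way. It is automatic if $K$ is fixed, with $v=K$, or if all $r_k=1$. By Lemma \ref{l:core}, both parts hold with probability tending to one for a broad class of Gaussian factors with separable covariance. Part (ii) fails at diverging order for a diagonal (CP) core with several components. It is needed only for the sharp constant.

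\begin{assumption}\label{a:E}
For all $u\in\RR^{Tp}$, $\EE\exp\langle u,E\rangle\le\exp(\|u\|^2/2)$. Either $a=0$, or $0<a\le1$ and $E$ is Gaussian with covariance $\Sigma\succeq aI$.
\end{assumption}

The first condition fixes the scale. It implies that $E$ is centred and $\Sigma\preceq I$. The noise need not be stationary or separable, and for $a=0$ its dependence need not be linear. White noise corresponds to $a=1$.

Given the dimensions and $a$, let $\Theta(\lambda)$ be the set of all loadings, factors and noise distributions that satisfy Assumptions \ref{a:F} and \ref{a:E} and have strength at least $\lambda$. The rate $\rho$ decreases in $\lambda$, so the upper bounds below hold uniformly over $\Theta(\lambda)$.

\subsection{Properties of the least squares estimator}

We begin with a finite-sample bound whose constants depend neither on the order nor on the dimensions.

\begin{theorem}\label{t:finite}
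Under Assumptions \ref{a:F}(i) and \ref{a:E} there are constants $L_0$ and $C$, depending only on $\kappa$ and $\bar r$, such that $\lambda\ge L_0\lambda_*$ implies
\[
\PP\{d(\widehat Q,P)\le C\rho\}\ge1-3e^{-m}.
\]
\end{theorem}

For fixed $K$ and $\lambda\asymp p$ this gives $d^2=O_P\{\sum_kp_k/(Tp)+p^{-2}\}$. These are the terms of the bound in \cite{BHLT} that do not come from the initial estimator, although \cite{BHLT} requires only four moments. At diverging order, $L_0$ can be replaced by any number above one.

\begin{theorem}\label{t:above}
Let Assumptions \ref{a:F} and \ref{a:E} hold, fix $\delta\in(0,1)$, and let $K\to\infty$ with arbitrary $T$ and $p_k$. If $\lambda\ge(1+\delta)\lambda_*$, then $\PP\{d(\widehat Q,P)\le C\rho\}\to1$, where $C$ depends only on $\kappa$, $v$, $\bar r$ and $\delta$.
\end{theorem}

For $\lambda\ge\lambda_*$ we have $\rho^2\le1/\log K+(1-a)^2/\lambda^2$, and the second term is at most one. Hence, with probability tending to one, at most $C\eta^{-2}$ modes have an error larger than $\eta$, simultaneously for all $\eta>0$. If $1-a=o(\lambda)$, the total error tends to zero.

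\subsection{Lower bounds}

A tuple drawn uniformly from $\cG$ without looking at the data has risk
\[
\nu=\sum_km_k/p_k\in[K/2,\bar rK].
\]

\begin{theorem}\label{t:below}
Fix $\delta\in(0,1)$. Let $K\to\infty$ and $N\to\infty$, with $\max_kp_k/\min_kp_k$ bounded. If $\lambda\le(1-\delta)\lambda_*$, then
\[
\inf_{\check Q}\sup_{\Theta(\lambda)}\EE\,d^2(\check Q,P)\ge\{1-o(1)\}\nu ,
\]
where the infimum is over all estimators with values in $\cG$.
\end{theorem}

\begin{theorem}\label{t:rate}
Let $N\to\infty$, $m\to\infty$ and $\lambda\ge\lambda_*$. There is $c>0$, depending only on $\bar r$, such that
\[
\liminf\ \inf_{\check Q}\sup_{\Theta(\lambda)}\PP\{d(\check Q,P)\ge c\rho\}\ge\tfrac12 .
\]
\end{theorem}

Both lower bounds use Gaussian noise that is i.i.d.\ over time. Together with Theorem \ref{t:above}, they show that the optimal total squared error falls from order $K$ to order $\rho^2=O(1)$ at $\lambda_*$. The two extreme forms of the threshold are
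\[
\lambda_*\sim\frac{m\log K}{N}\quad\text{if }N\ll m\log K,\qquad
\lambda_*=1-a+\{1+o(1)\}\sqrt{\frac{2m\log K}{N}}\quad\text{if }N\gg m\log K .
\]
For example, take a single observation with $p_k=3$, $r_k=2$ and white noise. The array has $3^K$ entries and $2^K$ factors, and the threshold is $\sigma^2\sim2\sqrt{2^KK\log K}$.

\subsection{Properties of the projection-based estimators}

Running time counts arithmetic operations and eigendecompositions of matrices of bounded size.

\begin{theorem}\label{t:comp}
Let Assumptions \ref{a:F}(i) and \ref{a:E} hold, let $K\to\infty$, and let $p_k\le\bar p$ for a fixed $\bar p$. The output of Algorithm \ref{alg} satisfies $\PP\{d(\widetilde Q,P)\le C\rho\}\to1$ in each of the following cases.

(i) Assumption \ref{a:F}(ii) holds, $\lambda\ge(1+\delta)\lambda_*$ for a fixed $\delta>0$, and $\varepsilon=K^{-3}$. The running time is $Tp^{O(\log\log p)}$.

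(ii) $\lambda\ge p^\alpha\lambda_*$ for a fixed $\alpha\in(0,1]$, and $\varepsilon^2=1-2^{-\alpha/4}$. The running time is $Tp^{O(1+\log(1/\alpha))}$.
\end{theorem}

If all $r_k=1$ and $T\le K$, part (ii) shows that $\sigma^2$ may be any fixed positive power of $p$. This does not contradict the conjectured barrier $\sqrt{Tp}$ at fixed order, because the exponent of the running time depends on $\bar p$.

The last result concerns inference. Let $B_k=\bigotimes_{j\ne k}U_j$.

\begin{theorem}\label{t:clt}
Let Assumptions \ref{a:F}(i) and \ref{a:E} hold, with $K\to\infty$ and $p_k\le\bar p$. Suppose that $\lambda\to\infty$, $(1-a)^2N=o(\lambda)$ and $\sigma\ge K^2$. Let $\check Q$ be either $\widehat Q$, or $\Psi(\bar Q)$ for an estimator with $\PP\{d(\bar Q,P)\le C\rho\}\to1$. Then, for any given $k$,
\begin{equation}\label{expansion}
(I-P_k)\check Q_kU_k=(I-P_k)\sum_{t=1}^TE_{k,t}B_kF_{k,t}^\top G_k^{-1}+o_P(\sigma^{-1}).
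\end{equation}
Suppose also that $a$ is bounded away from zero. For deterministic unit vectors $u$ and $w$ with $P_ku=0$, let $s^2$ be the variance of $\sum_tu^\top E_{k,t}B_kF_{k,t}^\top G_k^{-1}w$. Then $u^\top\check Q_kU_kw/s$ converges in distribution to $\cN(0,1)$.
\end{theorem}

\section{Concluding remarks}\label{sec:concl}

At diverging order, least squares is optimal for the Tucker factor model both in the constant of the threshold and in the rate above it. Unknown dependence moves the threshold by exactly the spread $1-a$ of the noise spectrum.

The results have limits. The factor numbers are taken as known. The noise has light tails, and heavy tails are known to change the strength that least squares requires \cite{AY}. The proof of the sharp constant neglects terms of order $m$ against $m\log K$, so for small $K$ only the order of magnitude in Theorem \ref{t:finite} is claimed. The exponent in Theorem \ref{t:comp}(ii) can be large. Whether polynomial time is possible at the threshold itself remains open.

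\section{Technical details}\label{sec:proofs}

Put $H=m\log K$, $\psi(\beta)=\beta-\log(1+\beta)$ and
\[
\xi(Q)=2\langle QS,E\rangle+\|QE\|^2,\qquad b(x)=(1-a)N+\sqrt{(N+\sigma^2)x}+x .
\]
Then $\Phi(Q)=\|QS\|^2+\xi(Q)$. For $\tau\ge0$, call $Q$ \emph{$\tau$-admissible} if $\Phi(Q)\ge\Phi(P)-\tau\sigma^2$, or equivalently
\begin{equation}\label{basic}
\|(I-Q)S\|^2\le\xi(Q)-\xi(P)+\tau\sigma^2 .
\end{equation}
The estimator $\widehat Q$ is $0$-admissible.

The function $\psi$ is convex, $\psi(0)=0$, and
\begin{equation}\label{psi}
\frac{\beta^2}{2(1+\beta)}\le\psi(\beta)\le\frac{\beta^2}{1+\beta}.
\end{equation}
Since $N\psi(\beta_*)=H$, it follows that
\begin{equation}\label{betastar}
N\beta_*\ge\max\{H,\sqrt{NH}\},\qquad N\beta_*^2\le4H+16H^2/N,\qquad \frac{m(1+\beta_*)}{N\beta_*^2}\le\frac1{\log K}.
\end{equation}
Each of $(1-a)N$, $H$ and $\sqrt{NH}$ is therefore at most $N\lambda_*$. For $\lambda\ge\lambda_*$ this yields
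\begin{equation}\label{bs}
\rho^2\le C\lambda_*/\lambda,\qquad b(H)\le4\sigma^2\sqrt{\lambda_*/\lambda},\qquad b(m)\le C\sigma^2\rho,\qquad b(H)\le C\sigma^2\rho\sqrt{\log K}.
\end{equation}

We prove Theorems \ref{t:finite} and \ref{t:above} in a stronger form: there is a constant $\tau_0>0$ such that, with the stated probability,
\begin{equation}\label{strong}
d^2(Q,P)\le C(\rho^2+\tau)\quad\text{for all $\tau\le\tau_0$ and all $\tau$-admissible $Q$.}
\end{equation}
By Lemma \ref{l:local}, it suffices to bound $d(Q,P)$ by a constant for all such $Q$.

\begin{proof}[Proof of Theorem \ref{t:finite}]
By Lemma \ref{l:chain}(ii) and \eqref{bs}, with probability at least $1-e^{-2H}\ge1-e^{-m}$ we have $\sup_Q|\xi(Q)-\xi(P)|\le C\sigma^2L_0^{-1/2}$. Write $d=d(Q,P)$. Then \eqref{basic} and Lemma \ref{l:geom}(ii) give
\[
\kappa d^2/(1+d^2)\le CL_0^{-1/2}+\tau .
\]
For $\tau_0=\kappa/4$ and large $L_0$, this forces $d\le1$.
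\end{proof}

\begin{proof}[Proof of Theorem \ref{t:above}]
Fix $\eta\in(0,1)$, to be chosen later, and take the grid $\cG_\varepsilon$ with $\varepsilon=\eta/\sqrt K$. It is an $\eta$-net for $d$. For large $K$,
\[
\log|\cG_\varepsilon|\le H/2+m\log(C/\eta)\le(1+\eta)H/2 .
\]
With probability tending to one, every $Q^0\in\cG_\varepsilon$ satisfies
\begin{gather*}
\|Q^0E\|^2\le N+(1+2\eta)N\beta_*,\qquad \langle Q^0S,E\rangle\le2\|Q^0S\|\sqrt H,\\
\sup_{d(Q,Q^0)\le\eta}|\xi(Q)-\xi(Q^0)|\le C\eta\sigma^2 .
\end{gather*}
Indeed, for a given $Q^0$ the first bound fails with probability at most $e^{-(1+2\eta)H/2}$, by Lemma \ref{l:tails}(i) and the convexity of $\psi$. The second fails with probability at most $e^{-2H}$ by Assumption \ref{a:E}. So does the third, by Lemma \ref{l:chain}(i) with $x=2H$ and \eqref{bs}. A union bound over the grid proves the claim.

Take any $Q\in\cG$, put $y=\|QS\|/\sigma\le1$, and let $Q^0$ be a nearest grid point. By Lemma \ref{l:geom}(i), $\|Q^0S\|\le(y+\eta)\sigma$. Since $H\le N\beta_*\le\sigma^2$,
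\[
\xi(Q)\le N+N\beta_*+4y\sigma^2+C\eta\sigma^2 .
\]
Lemma \ref{l:tails}(i) and Assumption \ref{a:E} give $\xi(P)\ge aN-O_P(\sqrt N+\sigma)$. By \eqref{betastar}, $\sqrt N+\sigma=o(\sigma^2)$. Hence, with probability tending to one, every $\tau$-admissible $Q$ satisfies
\[
5y\ge y^2+4y\ge1-\frac{1-a+\beta_*}{\lambda}-C\eta-\tau\ge\frac\delta2-C\eta-\tau .
\]
Here $C$ does not depend on $\eta$. Choose $\eta$ and $\tau_0$ with $C\eta+\tau_0\le\delta/4$, so that $y\ge\delta/20$. Lemma \ref{l:geom}(iii) gives $y^2\le D/\{D+d^2(Q,P)\}$. Thus $d^2(Q,P)\le400D/\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:below}]
\emph{The prior.} Draw the $U_k$ independently and uniformly. Let the $N$ factor scores be i.i.d.\ $\cN\{0,(1-\delta/2)\lambda_*\}$, and let the noise be Gaussian with
\[
\Sigma=I-(1-\delta/2)(1-a)P .
\]
Assumption \ref{a:E} holds. By Lemma \ref{l:core} and the law of large numbers, the parameter lies in $\Theta(\lambda)$ with probability tending to one. As $d^2\le\bar rK$, it is enough to show that the Bayes risk is at least $\nu-o(K)$.

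Given $P$, we have $X\sim\cN(0,I+\beta P)$ with $\beta=(1-\delta/2)\beta_*$. The joint law of $(P,X)$ is therefore unchanged if we generate
\[
X=\mathbf UZ+\text{standard Gaussian noise},\qquad \mathbf U=I_T\otimes U_K\otimes\dots\otimes U_1,\quad Z\sim\cN(0,\beta I_N).
\]
We use this representation from now on. Let $\theta=(U_1,\dots,U_K,Z)$. Let $\ell_\theta$ be the density of $X$ given $\theta$ with respect to $\cN(0,I)$, and let $\EE_0$ denote expectation under $\cN(0,I)$. Averaging $\ell_\theta$ over $Z$ gives
\[
\Lambda_P=(1+\beta)^{-N/2}\exp\Big\{\frac{\beta\|PX\|^2}{2(1+\beta)}\Big\}.
\]
Let $\Lambda$ be the average of $\Lambda_P$ over $P$.

\emph{Truncation.} Put $h=(1-\delta/4)H/2$. Call $(\theta,X)$ \emph{good} if $\log\Lambda_P\le h$, $\|Z\|^2\le2N\beta$, and $Z$ satisfies Assumption \ref{a:F}. Given $P$, the variable $\log\Lambda_P$ has mean $N\psi(\beta)/2\le(1-\delta/2)H/2$. Its variance is $N\beta^2/2$, which is $o(H^2)$ by \eqref{betastar}. Chebyshev's inequality and Lemma \ref{l:core} show that $(\theta,X)$ is good with probability tending to one.

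Draw $\theta'$ from the posterior, independently of $\theta$ given $X$. Then $(\theta',X)$ has the same law as $(\theta,X)$. Fix $\eta\in(0,1)$ and let $\mathcal B=\{d^2(P,P')\le(1-\eta)\nu\}$. The triple $(\theta,\theta',X)$ has density $\ell_\theta\ell_{\theta'}/\Lambda$ with respect to the product of two priors and $\cN(0,I)$. Also $\PP(\Lambda<\epsilon)\le\epsilon$. Hence, for each $\epsilon>0$,
\begin{equation}\label{replica}
\PP(\mathcal B)\le\epsilon+o(1)+J/\epsilon,\qquad J=\EE_{\theta,\theta'}\big[1_{\mathcal B}\,\EE_0\{\ell_\theta\ell_{\theta'}1_{\text{both good}}\}\big],
\end{equation}
where $\EE_{\theta,\theta'}$ refers to independent draws from the prior. We show that $J\to0$ by splitting according to $d=d(P,P')$.

\emph{Close pairs: $d^2\le K^{\delta/8}$.} Keep only the restriction $\Lambda_P\le e^h$ and integrate out $Z$ and $Z'$. The result is at most $e^h\EE_0\Lambda_{P'}=e^h$. By Lemma \ref{l:entropy}(iii), these pairs contribute at most
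\[
e^h(CK^{\delta/8-1})^{m/2}\le\exp(-\delta H/16+Cm)\to0 .
\]

\emph{Distant pairs: $d^2>K^{\delta/8}$.} Suppose first that $\beta\le1/2$. Then $N\beta^2\le3H$ by \eqref{psi}. Let $c_1,\dots,c_N$ be the principal cosines between the ranges of $P$ and $P'$. The nonzero eigenvalues of $P+P'$ are the nonzero numbers $1\pm c_i$. Dropping the truncation, a Gaussian integral and Lemma \ref{l:geom}(i) give
\[
\EE_0\Lambda_P\Lambda_{P'}=\prod_i(1-\beta^2c_i^2)^{-1/2}\le\exp\{\beta^2\Tr(PP')\}\le\exp(3He^{-d^2/\bar r}).
\]
If $\beta>1/2$, then $N\beta\le6H$ by \eqref{psi}. In this case keep only the restrictions on $Z$ and $Z'$. By Lemma \ref{l:geom}(iii),
\[
\log\EE_0\ell_\theta\ell_{\theta'}=\langle\mathbf UZ,\mathbf U'Z'\rangle\le\|P'\mathbf UZ\|\,\|Z'\|\le12H\sqrt D/d .
\]
In both cases the bound is at most $\exp(CHK^{-\delta/16})=e^{o(m)}$. By Lemma \ref{l:entropy}(iii), the prior probability of $\mathcal B$ is at most $2e^{-c\eta^2m}$. Hence $J\to0$.

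\emph{The Bayes risk.} By \eqref{replica}, $\PP(\mathcal B)\to0$ for every $\eta$. Thus $\EE d^2(P,P')\ge\nu-o(K)$. Put $V_k=\EE(P_k\mid X)-(r_k/p_k)I$, which has trace zero. Conditional independence gives
\[
\EE d^2(P,P')=\nu-\sum_k\EE\|V_k\|_F^2 ,
\]
so $\sum_k\EE\|V_k\|_F^2=o(K)$. By the Cauchy--Schwarz inequality, every estimator satisfies
\[
\EE d^2(\check Q,P)=\nu-\sum_k\EE\Tr(\check Q_kV_k)\ge\nu-\Big(\bar rK\sum_k\EE\|V_k\|_F^2\Big)^{1/2}=\nu-o(K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Let the factor scores be i.i.d.\ $\cN(0,2\lambda)$. By Lemma \ref{l:core} they meet the requirements of $\Theta(\lambda)$ with probability tending to one. It suffices to treat the two terms of $\rho^2$ separately.

For the first term take $\Sigma=I$, and put $s^2=c_1(1+\lambda)/(N\lambda^2)$ for a small absolute constant $c_1$. By \eqref{betastar}, $s^2m\le1$. Fix loading matrices $U_k$. Let $u_k$ be the first column of $U_k$, and let $e_{k,l}$, $l\le p_k-r_k$, be an orthonormal basis of the complement of its range. For signs $\omega_{k,l}$, replace $u_k$ by the unit vector proportional to $u_k+s\sum_l\omega_{k,l}e_{k,l}$. This defines tuples $P^\omega$ indexed by $n=\sum_k(p_k-r_k)\ge m/\bar r$ signs.

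If two sign vectors differ in $h_k$ places in mode $k$, the corresponding unit vectors have inner product $1-2s^2h_k/\{1+s^2(p_k-r_k)\}\in[0,1]$. Hence $s^2h_k\le d_k^2\le4s^2h_k$. The Varshamov--Gilbert bound \cite{Tsy} supplies at least $2^{n/8}$ tuples with pairwise $d^2\ge s^2n/8$. By Lemma \ref{l:geom}(i), the Kullback--Leibler divergence between two of the laws $\cN(0,I+2\lambda P^\omega)$ is
\[
\frac{2\lambda^2}{1+2\lambda}\{N-\Tr(P^\omega P^{\omega'})\}\le\frac{2N\lambda^2}{1+\lambda}\,d^2(P^\omega,P^{\omega'})\le8c_1n .
\]
Fano's inequality gives the first term.

For the second term we match covariances. Obtain $P'$ from $P$ by rotating one column of $U_1$ out of its range, so that $d(P,P')=(1-a)/(2\lambda)\le1/2$. The matrix $A=2\lambda(P'-P)$ has norm at most $1-a$. Let $A_+$ and $A_-$ be its positive and negative parts. Both $\Sigma=aI+A_+$ and $\Sigma'=aI+A_-$ have spectrum in $[a,1]$, and $2\lambda P+\Sigma=2\lambda P'+\Sigma'$. The two models give the same law for $X$. Under at least one of them, any estimator errs by at least $d(P,P')/2$ with probability at least $1/2$.
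\end{proof}

\begin{proof}[Proof of Theorem \ref{t:comp}]
Each starting point costs $O(K^2Tp)$ operations. There are at most $(C/\varepsilon)^m$ of them, and $m\le\bar p^2K\le\bar p^2\log_2p$. This gives the running times.

In both cases \eqref{strong} holds with probability tending to one. We claim that, with probability tending to one, the algorithm visits a tuple $Q^\circ$ with $d(Q^\circ,P)\le s$, for a deterministic $s$ with $s\le C\rho$ and $s\to0$. Granting this, Lemma \ref{l:geom}(i), Lemma \ref{l:chain}(i) and \eqref{bs} give
\[
\Phi(P)-\Phi(\widetilde Q)\le\Phi(P)-\Phi(Q^\circ)\le\sigma^2(s^2+Cs\rho).
\]
So $\widetilde Q$ is $\tau$-admissible with $\tau\le C\rho^2$ and $\tau\to0$, and \eqref{strong} completes the proof.

To prove the claim, let $Q^0$ be a grid point with $d_k(Q^0,P)\le\varepsilon$ for all $k$. In case (i) with $\rho\ge K^{-2}$, take $Q^\circ=Q^0$ and $s=K^{-5/2}$. In case (ii), \eqref{bs} and $p\ge2^K$ give $\rho\le C2^{-\alpha K/2}$. We may therefore assume that $\rho<K^{-2}$.

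Use the notation of Lemma \ref{l:step}, and write $Q^j=\Psi^j(Q^0)$. We have $\pi(Q^0)\ge(1-\varepsilon^2)^K$. This is at least $1/2$ in case (i) and equals $2^{-\alpha K/4}$ in case (ii). In both cases $K\Delta/\pi(Q^0)\to0$. Lemma \ref{l:step}(i) gives first $\pi(Q^1)\to1$, and then $\max_k\|Q^2_k-P_k\|\le C\Delta$.

By \eqref{strong}, $d(\widehat Q,P)\le C\rho$. Hence $\pi(\widehat Q)\to1$, $\pi(Q^2)\to1$ and $\sum_k\|Q_k^2-\widehat Q_k\|\le CK\Delta$. By Lemma \ref{l:step}(ii), $\widehat Q=\Psi(\widehat Q)$ and
\[
d(Q^3,\widehat Q)\le CK^{3/2}\Delta^2=CK^{3/2}\rho^2\log K=o(\rho).
\]
The claim holds with $Q^\circ=Q^3$ and $s=C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clt}]
By \eqref{betastar}, $N\lambda_*\le C(N+H)=o(\sigma^2)$, so Theorem \ref{t:finite} applies. The hypotheses give $\rho\le C\sqrt K/\sigma$ and $\Delta\le C\sqrt{K\log K}/\sigma\to0$. By Lemma \ref{l:step}(ii), $\widehat Q=\Psi(\widehat Q)$ with probability tending to one. Put $\Pi=\Psi_k(P)$. For either choice of $\check Q$, the same lemma yields
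\[
\|\check Q_k-\Pi\|=O_P(\Delta\sqrt K\rho)=o_P(\sigma^{-1}).
\]
The projector $\Pi$ commutes with $U_kG_kU_k^\top+R$, where $R=R_k(P)$ is defined in \eqref{Rk}. Therefore
\[
(I-P_k)\Pi U_kG_k=(I-P_k)R\Pi U_k-(I-P_k)\Pi RU_k .
\]
Since $\|R\|=O_P(\sigma^2\Delta)$ and $\|\Pi-P_k\|=O_P(\Delta)$,
\[
(I-P_k)\Pi U_k=(I-P_k)RU_kG_k^{-1}+O_P(\Delta^2),\qquad \Delta^2=o(\sigma^{-1}).
\]
Next,
\[
(I-P_k)RU_k=(I-P_k)\sum_tE_{k,t}B_kF_{k,t}^\top+(I-P_k)\Big\{\sum_tE_{k,t}B_kB_k^\top E_{k,t}^\top-\frac N{r_k}I\Big\}U_k .
\]
The matrix in braces has bounded size. By Lemma \ref{l:tails}(i) and polarization, it is $O_P\{(1-a)N+\sqrt N\}=o_P(\sigma)$. This proves \eqref{expansion}. If $a>0$, the leading term is Gaussian and $s^2\ge a\,w^\top G_k^{-1}w\ge a/\sigma^2$. The last assertion follows.
\end{proof}

\appendix
\section{Technical lemmas}\label{app}

The first lemma converts lost signal into loading error with no dependence on $K$.

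\begin{lemma}\label{l:geom}
(i) For $Q,Q'\in\cG$ we have $\|Q-Q'\|\le d(Q,Q')$ and
\[
N\{1-d^2(Q,Q')\}\le\Tr(QQ')\le N\exp\{-d^2(Q,Q')/\bar r\}.
\]
(ii) Let $d=d(Q,P)$. Under Assumption \ref{a:F}(i), $\|(I-Q)S\|^2\ge\kappa\sigma^2d^2/(1+d^2)$.

\noindent(iii) Under Assumption \ref{a:F}, $\|QS\|^2\le\sigma^2D/(D+d^2)$, where $D=(\kappa+v)/\kappa^2$.
\end{lemma}

\begin{proof}
The principal cosines between two Kronecker products of subspaces are products of mode-wise principal cosines. Hence
\[
\|Q-Q'\|^2=1-\prod_k(1-\|Q_k-Q_k'\|^2),\qquad \Tr(QQ')=N\prod_k\{1-d_k^2(Q,Q')/r_k\}.
\]
This gives (i).

Choose $O_k$ to diagonalize $U_k^\top Q_kU_k$, and write its eigenvalues as $1-g_k(l)$. Then $0\le g_k\le1$ and $\sum_{k,l}g_k(l)=d^2$. Let $i$ have the law \eqref{mu}, and put $W=\sum_kg_k(i_k)$ and $w=\EE_\mu W$. By Assumption \ref{a:F}(i), each value of $i_k$ has probability at least $\kappa$. Thus $w\ge\kappa d^2$. For $d>0$, the Cauchy--Schwarz inequality gives
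\[
\frac{\|(I-Q)S\|^2}{\sigma^2}=1-\EE_\mu\prod_k\{1-g_k(i_k)\}\ge\EE_\mu\frac W{1+W}\ge\frac{w^2}{w+\EE_\mu W^2}.
\]
Since $W\le d^2$, we have $\EE_\mu W^2\le wd^2$, which proves (ii). Under Assumption \ref{a:F}(ii), $\EE_\mu W^2\le w^2+vd^2\le w^2+vw/\kappa$. The last ratio is then at least $w/(1+v/\kappa+w)\ge d^2/(D+d^2)$, which proves (iii).
\end{proof}

\begin{lemma}\label{l:entropy}
(i) For $0<\varepsilon\le1$, the projectors of rank $r_k$ on $\RR^{p_k}$ have an $\varepsilon$-net in $d_k$ with at most $(C/\varepsilon)^{m_k}$ points. For every $\varepsilon>0$, a ball of radius $\varepsilon$ has uniform measure at most $(C\varepsilon)^{m_k}$.

\noindent(ii) For $s>0$ and $j\ge1$, any ball of radius $s$ in $(\cG,d)$ has a $2^{-j}s$-net with at most $e^{C_1mj}$ points.

\noindent(iii) Let $\max_kp_k/\min_kp_k$ be bounded, and let $Q,Q'$ be independent and uniform on $\cG$. For $x>0$ and $0<\eta<1$,
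\[
\PP\{d^2(Q,Q')\le x\}\le(Cx/K)^{m/2},\qquad \PP\{d^2(Q,Q')\le(1-\eta)\nu\}\le2e^{-c\eta^2m}.
\]
\end{lemma}

\begin{proof}
(i) Szarek \cite{Sz} shows that, for $\varepsilon\le\mathrm{diam}$, the covering number of the Grassmannian lies between $(c\,\mathrm{diam}/\varepsilon)^{m_k}$ and $(C\,\mathrm{diam}/\varepsilon)^{m_k}$, with absolute constants. Here $1\le\mathrm{diam}\le\sqrt{\bar r}$. The lower bound supplies at least $(c/\varepsilon)^{m_k}$ disjoint balls of radius $\varepsilon$, and these have equal measure.

(ii) Let $Q^0$ be the centre. Write $Q_k-Q_k^0=t_kA_k$, where $\sum_kt_k^2\le2s^2$, $\|A_k\|_F=1$ and $A_k$ has rank at most $2\bar r$. The vector $t$ can be approximated within $\sqrt2s\epsilon$ using $(3/\epsilon)^K$ points. By \cite[Lemma 3.1]{CP}, $A_k$ can be approximated within $\epsilon$ using $(9/\epsilon)^{2\bar r(2p_k+1)}$ points. Together these cover the ball by sets of $d$-diameter at most $4s\epsilon$. Take $\epsilon=2^{-j-2}$, and use $K\le m$ and $p_k\le2m_k$.

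(iii) Integrating the measure bound in (i) gives $\EE e^{-zd_k^2}\le(Cm_k/z)^{m_k/2}$ for $z>0$. Comparability of the dimensions gives $m_k\le Cm/K$. Markov's inequality with $z=m/x$ proves the first bound.

For the second, $\Tr(Q_kQ'_k)$ is a sum of $r_k$ variables, each distributed as the squared length of a fixed projection of a uniform unit vector in $\RR^{p_k}$. By concentration on the sphere \cite[Theorem 5.1.4]{Ver}, $d_k^2-m_k/p_k$ has sub-Gaussian norm at most $Cp_k^{-1/2}$. These variables are centred and independent, and $\nu^2/\sum_kp_k^{-1}\ge cm$. Hoeffding's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:tails}
Let Assumption \ref{a:E} hold, and let $x\ge1$ and $\beta>0$.

\noindent(i) Any fixed orthogonal projector $\Pi$ of rank $n\ge1$ satisfies
\[
\PP\{\|\Pi E\|^2\ge n(1+\beta)\}\le e^{-n\psi(\beta)/2}.
\]
With probability at least $1-2e^{-x}$, $\ an-2\sqrt{nx}\le\|\Pi E\|^2\le n+2\sqrt{nx}+4x$.

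\noindent(ii) For fixed $Q,Q'\in\cG$, each of the bounds
\[
|\xi(Q)-N|\le Cb(x),\qquad |\xi(Q)-\xi(Q')|\le Cd(Q,Q')\,b(x)
\]
holds with probability at least $1-4e^{-x}$.
\end{lemma}

\begin{proof}
As in \cite{HKZ}, let $g$ be an independent standard Gaussian vector. For $0<z<1/2$,
\[
\EE e^{z\|\Pi E\|^2}=\EE e^{\sqrt{2z}\langle\Pi g,E\rangle}\le\EE e^{z\|\Pi g\|^2}=(1-2z)^{-n/2}.
\]
Markov's inequality with $2z=\beta/(1+\beta)$ gives the first bound in (i). The upper deviation bound then follows from \eqref{psi}. The lower one is trivial for $a=0$, and is \cite[Lemma 1]{LM} in the Gaussian case.

For fixed $u$ we have $|\langle u,E\rangle|\le\|u\|\sqrt{2x}$ with probability at least $1-2e^{-x}$. This controls the linear terms in (ii), and together with (i) it proves the first bound there.

It remains to bound $E^\top AE$ for $A=Q-Q'$. This matrix has trace zero, rank at most $2N$ and norm at most $d=d(Q,Q')$. If $a=0$, apply (i) to the projector on its range to get $|E^\top AE|\le Cd(N+x)$. If $a>0$, then
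\[
|\Tr(\Sigma A)|=\big|\Tr\big[\{\Sigma-\tfrac{1+a}2I\}A\big]\big|\le(1-a)Nd .
\]
The Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver} bounds the deviation from this mean by $Cd(\sqrt{Nx}+x)$, with probability at least $1-2e^{-x}$.
\end{proof}

\begin{lemma}\label{l:chain}
Let Assumption \ref{a:E} hold.

\noindent(i) For fixed $Q^0\in\cG$, $s>0$ and $x\ge m$, with probability at least $1-e^{-x}$,
\[
\sup_{d(Q,Q^0)\le s}|\xi(Q)-\xi(Q^0)|\le Cs\,b(x).
\]
(ii) With probability at least $1-e^{-2H}$, $\sup_{Q\in\cG}|\xi(Q)-N|\le Cb(H)$. For any given $k$, the same bound holds for the supremum of $|\xi(Q)-N/r_k|$ over tuples in which the rank of $Q_k$ is one instead of $r_k$.
\end{lemma}

\begin{proof}
(i) Take the nets of Lemma \ref{l:entropy}(ii), with $\{Q^0\}$ at level zero. Link each point of level $j\ge1$ to a nearest point of level $j-1$, which lies within $2^{1-j}s$. Apply Lemma \ref{l:tails}(ii) to these links with $x_j=(C_1+3)jx$. The total failure probability is at most $4\sum_je^{-3jx}\le e^{-x}$, because $x\ge2$. Since $\xi$ is continuous and $b(x_j)\le Cjb(x)$, summing along the links bounds the supremum by $Cs\,b(x)\sum_jj2^{-j}$.

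(ii) The grid with $\varepsilon=K^{-1/2}$ is a $1$-net for $d$ with at most $e^{C_2H}$ points. At each of them apply Lemma \ref{l:tails}(ii) and part (i), with $s=1$ and $x=(C_2+5)H$. The failure probability is at most $5e^{-5H}\le e^{-2H}$. The argument uses no property of $S$ other than its norm. Replacing $r_k$ by one increases neither $N$ nor $m$, so the last assertion follows in the same way.
\end{proof}

\begin{lemma}\label{l:local}
Let Assumptions \ref{a:F}(i) and \ref{a:E} hold, with $\lambda\ge\lambda_*$, and fix $d_0>0$. With probability at least $1-2e^{-m}$, for all $\tau\ge0$, every $\tau$-admissible $Q$ with $d(Q,P)\le d_0$ satisfies $d^2(Q,P)\le C(\rho^2+\tau)$. Here $C$ depends only on $\kappa$, $\bar r$ and $d_0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:chain}(i) at $P$, with $s=2^j\rho$ and $x=jm$, for all $j\ge1$. The failure probability is at most $2e^{-m}$. Let $d=d(Q,P)>\rho$, and choose $j$ with $2^{j-1}\rho<d\le2^j\rho$. Then \eqref{basic}, \eqref{bs} and Lemma \ref{l:geom}(ii) give
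\[
\kappa d^2/(1+d_0^2)\le\tau+Cj2^j\rho^2 .
\]
For each $\eta>0$ there is $C_\eta$ with $j2^j\le\eta4^j+C_\eta$ for all $j$. Also $4^j\rho^2\le4d^2$. For small $\eta$, the resulting term in $d^2$ is absorbed on the left.
\end{proof}

\begin{lemma}\label{l:core}
Let the $N$ factor scores be centred Gaussian, with covariance $\Sigma_F$ proportional to $\Omega\otimes\Gamma_K\otimes\dots\otimes\Gamma_1$. Suppose that the $T\times T$ matrix $\Omega$ has bounded condition number, $\Tr\Gamma_k=1$ and $\Gamma_k\succeq2\kappa I$. If $N\to\infty$, then Assumption \ref{a:F} holds with probability tending to one. This applies in particular to i.i.d.\ Gaussian scores.
\end{lemma}

\begin{proof}
Modes with $r_k=1$ satisfy part (i) of the assumption and do not contribute to the variance in part (ii). Let $K'$ be the number of other modes. Since $Tr\le T\bar r^{K'}$ and $Tr\to\infty$, the ratio
\[
\omega=\Tr(\Sigma_F^2)/(\Tr\Sigma_F)^2\le CT^{-1}(1-2\kappa)^{K'}
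\]
satisfies $(1+K'^2)\omega\to0$.

Let $G_{jk}$ be the $r_jr_k\times r_jr_k$ Gram matrix of the unfolding along modes $j$ and $k$, summed over $t$. The variable $\sigma^2$ and the entries of $G_k$ and $G_{jk}$ are quadratic forms in the scores, with matrices of norm at most one. Each therefore has variance at most $2\Tr(\Sigma_F^2)$. After division by $\Tr\Sigma_F$, the means of $\sigma^2$, $G_k$ and $G_{jk}$ are $1$, $\Gamma_k$ and $\Gamma_j\otimes\Gamma_k$. Put $\epsilon_{jk}=\|G_{jk}/\sigma^2-G_j\otimes G_k/\sigma^4\|_F$. Summing over the $K'$ modes,
\[
\sum_k\|G_k/\sigma^2-\Gamma_k\|_F^2+\sum_{j\ne k}\epsilon_{jk}^2=O_P(K'^2\omega)=o_P(1).
\]
This proves part (i). For any rotations, the covariance of $g_j(i_j)$ and $g_k(i_k)$ under $\mu$ is at most $\bar r\epsilon_{jk}\max|g_j|\max|g_k|$ in absolute value. Hence part (ii) holds with the constant $1+\bar r(\sum_{j\ne k}\epsilon_{jk}^2)^{1/2}=1+o_P(1)$.
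\end{proof}

\begin{lemma}\label{l:step}
Let Assumptions \ref{a:F}(i) and \ref{a:E} hold, with $\lambda\ge\lambda_*$. Put $\Delta=\rho\sqrt{\log K}$ and $\pi(Q)=\prod_j(1-\|Q_j-P_j\|^2)$. With probability at least $1-Ke^{-2H}$, the following hold for all $k$ and all $Q,Q'\in\cG$.

\noindent(i) $\pi(Q)\,\|\Psi_k(Q)-P_k\|\le C\Delta$.

\noindent(ii) Let $\Delta\le c$. If $\pi(Q)\ge1/2$ and $\pi(Q')\ge1/2$, then
\[
\|\Psi_k(Q)-\Psi_k(Q')\|\le C\Delta\sum_j\|Q_j-Q'_j\| .
\]
If $\pi(\widehat Q)\ge1/2$, then $\Psi(\widehat Q)=\widehat Q$.
\end{lemma}

\begin{proof}
Let $M_k^S(Q)$ be the matrix \eqref{Mk} computed from $S$, and put
\begin{equation}\label{Rk}
R_k(Q)=M_k(Q)-M_k^S(Q)-(N/r_k)I .
\end{equation}
For a unit vector $u$, the number $u^\top R_k(Q)u+N/r_k$ is the value of $\xi$ at the tuple in which $Q_k$ is replaced by $uu^\top$. By Lemma \ref{l:chain}(ii) and \eqref{bs}, with the stated probability $\|R_k(Q)\|\le C\sigma^2\Delta$ for all $k$ and $Q$. Since $U_j^\top Q_jU_j\succeq(1-\|Q_j-P_j\|^2)I$, we also have
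\[
\kappa\sigma^2\pi(Q)P_k\preceq M_k^S(Q)\preceq\sigma^2P_k .
\]

We use the $\sin\Theta$ theorem \cite{DK} in the following form. Let $\Pi$ and $\Pi'$ be spectral projectors of equal rank of symmetric matrices $M$ and $M'$, and let $g>0$. If $M\preceq(g/4)I$ on the range of $I-\Pi$ and $M'\succeq(3g/4)I$ on the range of $\Pi'$, then
\begin{equation}\label{DK}
\|\Pi-\Pi'\|\le2g^{-1}\|(I-\Pi)(M-M')\Pi'\| .
\end{equation}
For (i), take $g=\kappa\sigma^2\pi(Q)$. The claim is trivial unless $\|R_k(Q)\|<g/4$. In that case apply \eqref{DK} to $M_k^S(Q)$ and $M_k^S(Q)+R_k(Q)$.

For (ii), the matrix $Q_j-Q_j'$ has trace zero and rank at most $2\bar r$. Its spectral decomposition can thus be written as $\sum_l\zeta_l(e_le_l^\top-e_1e_1^\top)$, with at most $2\bar r$ terms and $|\zeta_l|\le\|Q_j-Q'_j\|$. Because $r_j<p_j$, each bracket is a difference of two projectors of rank $r_j$.

Consequently, a function that is affine in each $Q_j$ and bounded by $B$ on $\cG$ changes by at most $4\bar rB\chi$ between $Q$ and $Q'$, where $\chi=\sum_j\|Q_j-Q'_j\|$. This gives
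\[
\|R_k(Q)-R_k(Q')\|\le C\sigma^2\Delta\chi,\qquad \|M_k^S(Q)-M_k^S(Q')\|\le C\sigma^2\chi .
\]
The second difference has its range inside that of $P_k$. By (i), multiplying it on the left by $I-\Psi_k(Q)$ reduces the bound to $C\sigma^2\Delta\chi$. Now apply \eqref{DK} to $M_k(Q)-(N/r_k)I$ and $M_k(Q')-(N/r_k)I$, with $g=\kappa\sigma^2/2$.

Finally, $\widehat Q_k$ maximizes $\Tr\{Q_kM_k(\widehat Q)\}$ over projectors of rank $r_k$. The eigenvalue gap just used makes this maximizer unique, so $\widehat Q_k=\Psi_k(\widehat Q)$.
\end{proof}

\end{document}
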